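\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\Lq}{\mathcal{L}_q}
\newcommand{\Lpe}{\mathcal{L}_{pe}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\sP}{\boldsymbol{P}}
\newcommand{\sC}{\boldsymbol{C}}
\newcommand{\sN}{\boldsymbol{N}}
\newcommand{\sF}{\boldsymbol{F}}
\newcommand{\sM}{\boldsymbol{M}}
\newcommand{\sI}{\boldsymbol{I}}
\newcommand{\sG}{\boldsymbol{\Gamma}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Small Angle Theorem for Every Planar Gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
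The small angle theorem of Chen, Zhao and Khong certifies a feedback loop of stable nonlinear systems when their singular angles sum to less than $\pi$. We show that it is one member of a family of theorems. Every gauge $H$, a homogeneous function on the plane with suitable symmetry and convexity, defines an angle between signals. A loop of causal stable systems, well-posed along the usual gain homotopy, is stable if its angles sum to less than the area of $\{H\le1\}$. This constant is optimal for every gauge. The unit disk gives the original theorem, and other gauges certify loops for which scaled graph separation fails. If a loop contains any number of pointwise nonlinearities in positive sectors whose ratios have product $\kappa$, it suffices that the singular angles of the other systems sum to less than $4\arctan\kappa^{-1/4}$. No larger function of $\kappa$ works. For a stable scalar rational plant with no zeros at nonzero frequencies, whose largest absolute phase lies in $(\pi/2,\pi)$ and occurs at one frequency, the theorem admits a strictly wider sector than the circle criterion when all positive loop gains are allowed. The main theorem holds on $\Lp$ for every $1<p<\infty$.
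\end{abstract}

\section{Introduction}

The number $\pi$ has two elementary meanings. It is the angle between a vector and its negative, and it is the area of the unit disk. Feedback theory has relied on the first. A signal that sustains itself in a negative feedback loop must be turned into its own negative on the way round, which is impossible if the systems in the loop rotate signals by less than $\pi$ in total.

Chen, Zhao and Khong \cite{CZK} made this precise for nonlinear systems, answering a question of Zames \cite{Zames}. They defined the singular angle $\theta(\sP)$ as the largest $\Lt$-angle between an input of $\sP$ and its output. Their small angle theorem states that a well-posed loop of causal stable systems $\sP$ and $\sC$, driven by one external input, is stable if
\begin{equation}\label{eq:old}
\theta(\sP)+\theta(\sC)<\pi .
\end{equation}

The main strengthening of \eqref{eq:old} so far is separation of scaled graphs, which record gain together with angle \cite{RHY,CFS}. It has been developed for truncated signals \cite{CKS1}, for signed angles \cite{Eijnden}, and for unbounded systems \cite{CKS2}. For linear time-invariant (LTI) systems there are refinements for cyclic loops \cite{Cyclic} and cactus networks \cite{Cactus}. All of these describe an input-output pair by a few inner products. They make no use of the fact that a sector nonlinearity acts pointwise and so never changes the sign of a signal. For instance, the small angle theorem charges $30^\circ$ for each nonlinearity in the sector $[1/2,3/2]$, and six of them use up all of $\pi$.

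The purpose of this paper is to build on the second meaning of $\pi$. We replace the unit disk by the unit set $\{H\le1\}$ of a \emph{gauge} $H$, and associate with it a system angle $\theta_H$. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by
\[
\theta_H(\sP)+\theta_H(\sC)<\operatorname{area}\{H\le1\}\qquad\text{for some gauge }H.
\]
It allows any number of systems in the loop and an external input at every node. The gauge $H(\xi,\eta)=\xi^2+\eta^2$ returns \eqref{eq:old}, and Theorem~\ref{thm:sharp} shows that the area is the optimal constant for every gauge. The freedom to choose $H$ has three consequences.
\begin{enumerate}
\item[(i)] Any number of pointwise nonlinearities in positive sectors, placed anywhere in a loop, leave a margin of $4\arctan\kappa^{-1/4}$ for the other systems, where $\kappa$ is the product of the sector ratios. This is the best bound in terms of $\kappa$ (Theorem~\ref{thm:sector}). The six nonlinearities above leave more than $43^\circ$.
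\item[(ii)] The improvement is already strict for a loop of two systems. For every scalar plant with a single obtuse phase peak, under the assumptions of Theorem~\ref{thm:lure}, some gauge certifies a wider sector than \eqref{eq:old}, the circle criterion or scaled graph separation, when all positive loop gains are allowed.
\item[(iii)] The theorem holds on $\Lp$ for $1<p<\infty$. For the gauge of the $\Lp$-norm the optimal threshold is $2\pi(p-1)^{1/p}/(p\sin(\pi/p))$ (Corollary~\ref{cor:lp}).
\end{enumerate}
The gauge condition can also be merged with non-incremental scaled graph separation into one test that contains both (Corollary~\ref{cor:sg}).

It is classical that quadratic descriptions of sector nonlinearities are conservative. Remedies include non-quadratic Lyapunov functions \cite{MP,PDB}, full-block multipliers \cite{FS} and polynomial constraints \cite{JSA}. These search for a certificate using a model of the linear part. Our condition remains a sum of one number per subsystem, and every subsystem may be nonlinear and dynamic.

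Several ideas in the proofs come from elsewhere. The length of a shortest curve joining antipodal points is Sch\"affer's girth problem \cite{Schaffer}. \'Alvarez Paiva \cite{AP} treated it by symplectic methods, and Faifman \cite{Faifman} introduced a quotient version that is close to our angle for the gauge of a norm. The relation between period and area for homogeneous planar Hamiltonians is known; see \cite{Fonda}. Integrating a scalar Wirtinger inequality over the coordinates of an $\Lp$-valued curve is used in \cite{NRS}. The homotopy argument is that of \cite{MR}, as in \cite{CZK}. To our knowledge, the gauge angle, the area formula of Proposition~\ref{prop:area} for general gauges, and the resulting stability conditions are new.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:angle} introduces the gauge angle. Section~\ref{sec:main} contains the main theorem, its sharpness, and the application to sector nonlinearities. Section~\ref{sec:circle} treats the circle criterion, Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:ex} gives an example. Section~\ref{sec:con} concludes. Three longer proofs are in the Appendix.

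\section{Notation and Preliminaries}\label{sec:pre}

Fix $1<p<\infty$ and let $q=p/(p-1)$. An $\R^n$-valued signal is regarded as a scalar function on $\Omega=[0,\infty)\times\{1,\dots,n\}$. An integral without limits is taken over $\Omega$, and products and absolute values of signals are pointwise. Let $\Lp=L^p(\Omega)$, with norm $\norm{\cdot}$, and let $\ip{w}{v}=\int wv$. The truncation to $[0,T]$ is $\sG_T$, and $\Lpe$ is the space of signals whose truncations all lie in $\Lp$. For a tuple of signals, $\norm{u}=\sum_i\norm{u_i}$.

A system is an operator $\sP\colon\Lpe\to\Lpe$ with $\sP0=0$. It is \emph{causal} if $\sG_T\sP=\sG_T\sP\sG_T$ for all $T$. It is \emph{stable} if it maps $\Lp$ into $\Lp$ and $\norm{\sP}=\sup_{0\ne u\in\Lp}\norm{\sP u}/\norm{u}<\infty$. For $p=2$ and nonzero signals, the angle and the singular angle of \cite{CZK} are
\[
\theta(u,y)=\arccos\frac{\ip{u}{y}}{\norm{u}\norm{y}},\qquad
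\theta(\sP)=\sup_{u\ne0,\ \sP u\ne0}\theta(u,\sP u).
\]

The \emph{cyclic system} formed by $\sP_1,\dots,\sP_N$ is the case $\tau=1$ of
\begin{equation}\label{eq:loop}
u_1=e_1-\tau\sP_Nu_N,\qquad u_{i+1}=e_{i+1}+\sP_iu_i\quad(1\le i<N).
\end{equation}
For $N=2$ it is the feedback system $\sP\,\#\,\sC$ of \cite{CZK}. Write \eqref{eq:loop} as $e=\sF_\tau u$.

\begin{defn}\label{def:wp}
The cyclic system is \emph{well-posed} if $\sF_\tau$ has a causal inverse on $\Lpe^N$ for every $\tau\in[0,1]$. It is \emph{stable} if, in addition, there is $c>0$ such that $\norm{\sG_Tu}\le c\norm{\sG_T\sF_1u}$ for all $u\in\Lpe^N$ and $T\ge0$.
\end{defn}

Well-posedness for all $\tau\in[0,1]$ is also what the proof in \cite[Sec.~4]{CZK} uses.

\section{The Gauge Angle of a Nonlinear System}\label{sec:angle}

\subsection{The Gauge Angle Between Signals}

\begin{defn}
A \emph{gauge} is a continuous function $H\colon\R^2\to[0,\infty)$ that is positive away from the origin, even in each variable, convex in the second variable, and satisfies
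\begin{equation}\label{eq:hom}
H(c\xi,c^{p-1}\eta)=c^pH(\xi,\eta)\qquad\forall c>0 .
\end{equation}
The area of $\{H\le1\}$ is denoted by $\pi_H$.
\end{defn}

The dilation in \eqref{eq:hom} multiplies areas by $c^p$. Hence $\{H\le E\}$ has area $E\pi_H$, and $\iint e^{-H}\,d\xi\,d\eta=\pi_H$. By compactness, the ratio of any two gauges is bounded. The \emph{standard gauge} is
\[
H_p(\xi,\eta)=\tfrac2p|\xi|^p+\tfrac2q|\eta|^q .
\]
In particular, $H_2=\xi^2+\eta^2$ and $\pi_{H_2}=\pi$.

A \emph{path of duration $L$} is a family $x_s=x_0+\int_0^s\dot x_r\,dr$, $s\in[0,L]$, where $x_0\in\Lp$, the velocity $\dot x$ is jointly measurable on $[0,L]\times\Omega$, and $\norm{\dot x_s}$ is bounded. The parameter $s$ is not the time of the signals. The path is \emph{$H$-admissible} if, for almost every $s$,
\begin{equation}\label{eq:adm}
2\ip{w}{\dot x_s}\le\int H(x_s,w)\qquad\forall w\in\Lq .
\end{equation}

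\begin{defn}
For nonzero $u,y\in\Lp$, the \emph{gauge angle} $\theta_H(u,y)$ is the infimum of the durations of $H$-admissible paths from $u$ to a positive multiple of $y$.
\end{defn}

\begin{lem}\label{lem:basic}
The gauge angle has the following properties.
\begin{enumerate}
\item[(i)] It is symmetric, is unchanged by positive scaling of either signal, and satisfies the triangle inequality.
\item[(ii)] If $H\ge cH'$ with $c>0$, then $\theta_H\le\theta_{H'}/c$.
\item[(iii)] A path is $H_p$-admissible if and only if $\norm{\dot x_s}\le\norm{x_s}$ almost everywhere. For $p=2$, we have $\theta_{H_2}=\theta$.
\item[(iv)] There is $c_H>0$ such that $\norm{u-y}\le\delta\norm{u}$ with $\delta\le1/2$ implies $\theta_H(u,y)\le c_H\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Positive multiples of admissible paths are admissible by \eqref{eq:hom}. So are reversals, since $H$ is even in $\eta$, and so are concatenations.

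(ii) If $x_s$ is $H'$-admissible, then $x_{cs}$ is $H$-admissible.

(iii) The first claim follows from $\sup_w\big(\ip{w}{v}-\frac1q\int|w|^q\big)=\frac1p\norm{v}^p$. Let $p=2$. An admissible path from $u\ne0$ never vanishes, by Gronwall's inequality, and its radial projection to the unit sphere has speed at most one. Its duration is therefore at least $\theta(u,y)$. A great circle arc attains this value.

(iv) The segment from $u$ to $y$, traversed at speed $\norm{u}/2$, is $H_p$-admissible and has duration at most $2\delta$. Now apply (ii).
\end{proof}

The next proposition identifies the least angle between a signal and its negative. It is the main ingredient of the paper.

\begin{prop}[Area formula]\label{prop:area}
Let $H$ be a gauge.
\begin{enumerate}
\item[(i)] For every nonzero $u\in\Lp$, we have $\theta_H(u,-u)\ge\pi_H$.
\item[(ii)] For every $L>\pi_H$ there is an $H$-admissible path of duration $L$ with $x_L=-x_0$, consisting of nonzero signals supported in the time interval $[0,1)$.
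\end{enumerate}
\end{prop}

\begin{proof}
Part (ii) is proved in the Appendix. For (i), let $x_s$ be an admissible path with $x_0=u$ and $x_L=-cu$, where $c>0$. Then $L>0$.

\emph{Step 1: Remove the factor $c$.} Put $\mu=L^{-1}\log c$ and $z_s=e^{-\mu s}x_s$, so that $z_L=-z_0$. By \eqref{eq:hom} and \eqref{eq:adm}, for almost every $s$,
\begin{equation}\label{eq:G}
2\ip{w}{\dot z_s}\le\int G(z_s,w)\quad\forall w\in\Lq,\qquad\text{where }G(\xi,\eta)=H(\xi,\eta)-2\mu\xi\eta .
\end{equation}
The function $G$ satisfies \eqref{eq:hom} and $G(-\xi,-\eta)=G(\xi,\eta)$. We claim that
\begin{equation}\label{eq:cosh}
\operatorname{area}\{G\le1\}\ge\pi_H .
\end{equation}
If $G$ is negative somewhere, then $\{G<0\}$ is a nonempty open set invariant under the dilations, so its area is infinite. Otherwise, homogeneity and the evenness of $H$ in $\eta$ give
\[
\operatorname{area}\{G\le1\}=\iint e^{-G}\,d\xi\,d\eta=\iint e^{-H}\cosh(2\mu\xi\eta)\,d\xi\,d\eta\ge\pi_H .
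\]

\emph{Step 2: Construct a test signal.} Fix $R>0$ and let $K=\{G\le1\}\cap\{H\le R\}$. This set is compact, symmetric about the origin, and invariant under the dilations with factor at most one. Its projection to the $\xi$-axis is therefore an interval $[-m,m]$ with $m>0$. The function $f(\xi)=\max\{\eta:(\xi,\eta)\in K\}$ is bounded and upper semicontinuous. The lower boundary of $K$ is $-f(-\xi)$, so
\begin{equation}\label{eq:half}
\operatorname{area}K\le2\int_{-m}^mf(\xi)\,d\xi .
\end{equation}

For almost every $t\in\Omega$, the function $s\mapsto z_s(t)$ is absolutely continuous and $z_L(t)=-z_0(t)$. Let $r(t)=m^{-1}\max_s|z_s(t)|$. Then $r\ne0$, and $r\in\Lp$ because $mr\le|z_0|+\int_0^L|\dot z_s|\,ds$. Where $r(t)>0$, let $s^*(t)$ be the first parameter at which the maximum is attained; it is measurable in $t$. Suppressing $t$, define
\[
\sigma_s=\begin{cases}\phantom{-}\operatorname{sgn}z_{s^*},&s<s^*,\\-\operatorname{sgn}z_{s^*},&s\ge s^*,\end{cases}
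\qquad \xi_s=\frac{\sigma_sz_s}{r},\qquad w_s=\sigma_sr^{p-1}f(\xi_s).
\]
Where $r=0$, put $w_s=0$. Since $|w_s|\le r^{p-1}\sup|f|$, we have $w_s\in\Lq$.

\emph{Step 3: Compare both sides of \eqref{eq:G}.} We have $(z_s,w_s)=\sigma_s\big(r\xi_s,\,r^{p-1}f(\xi_s)\big)$, and hence $G(z_s,w_s)\le r^p$ pointwise. Let $\xi^0=z_0\operatorname{sgn}(z_{s^*})/r$. On $[0,s^*)$ the function $\xi_s$ runs from $\xi^0$ to $m$. On $[s^*,L]$ it runs from $-m$ to $\xi^0$, because $z_L=-z_0$. A change of variables gives, pointwise in $t$,
\[
\int_0^Lw_s\dot z_s\,ds=r^p\int_0^Lf(\xi_s)\dot\xi_s\,ds=r^p\int_{-m}^mf(\xi)\,d\xi .
\]
By \eqref{eq:half}, Fubini's theorem and \eqref{eq:G},
\[
\norm{r}^p\operatorname{area}K\le2\int_0^L\ip{w_s}{\dot z_s}\,ds\le L\norm{r}^p .
\]
Letting $R\to\infty$ and using \eqref{eq:cosh}, we obtain $L\ge\pi_H$.
\end{proof}

\subsection{From Signals to Systems}

The gauge angle of a causal stable system is
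\[
\theta_H(\sP)=\sup\{\theta_H(u,\sP u):u\in\Lp,\ u\ne0,\ \sP u\ne0\},
\]
with $\sup\emptyset=0$. Lemma~\ref{lem:basic}(i) shows that it keeps two basic properties of the singular angle:
\[
\theta_H(k\sP)=\theta_H(\sP)\quad(k>0),\qquad\theta_H(\sP_2\sP_1)\le\theta_H(\sP_1)+\theta_H(\sP_2).
\]

\section{A Small Angle Theorem for Every Gauge}\label{sec:main}

We now state the main result.

\begin{thm}[Gauge small angle theorem]\label{thm:main}
Let $1<p<\infty$ and let $\sP_1,\dots,\sP_N$ be causal and stable on $\Lp$. The well-posed cyclic system is stable if, for some gauge $H$,
\begin{equation}\label{eq:new}
\sum_{i=1}^N\theta_H(\sP_i)<\pi_H .
\end{equation}
\end{thm}

\begin{proof}
Let $\Lambda\ge1$ bound the gains of all $\sP_i$.

\emph{Step 1: There is $c_0$ such that $\norm{u}\le c_0\norm{\sF_\tau u}$ for all $u\in\Lp^N$ and $\tau\in[0,1]$.}

Let $e=\sF_\tau u$ and $U=\max_i\norm{u_i}>0$. Put $y_i=\sP_iu_i$ for $i<N$ and $y_N=\tau\sP_Nu_N$. With $u_{N+1}=-u_1$ and $e_{N+1}=-e_1$, we have $u_{i+1}=y_i+e_{i+1}$ for $1\le i\le N$. Going round the loop from any node $l$ gives $U\le\Lambda^N(\norm{u_l}+\norm{e})$.

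Suppose that $\norm{e}\le\delta U/(2\Lambda^N)$ for some $0<\delta\le1/2$. Then, for all $i$,
\begin{equation}\label{eq:close}
\norm{u_i}\ge\frac{U}{2\Lambda^N},\qquad\norm{u_{i+1}-y_i}\le\delta\norm{u_{i+1}} .
\end{equation}
In particular, all $u_i$ and $y_i$ are nonzero and $\tau>0$. Proposition~\ref{prop:area}(i) and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:chain}
\pi_H\le\theta_H(u_1,-u_1)\le\sum_{i=1}^N\theta_H(u_i,y_i)+Nc_H\delta\le\sum_{i=1}^N\theta_H(\sP_i)+Nc_H\delta .
\end{equation}
By \eqref{eq:new}, we can fix $\delta$, independent of $u$ and $\tau$, for which this is false. The claim follows with $c_0=2N\Lambda^N/\delta$.

\emph{Step 2: If $\sF_\tau^{-1}$ maps $\Lp^N$ into itself, then so does $\sF_{\tau'}^{-1}$ for all $\tau'\in[0,1]$ with $|\tau'-\tau|\le1/(2c_0\Lambda)$.}

For $u\in\Lpe^N$, the signal $\sF_\tau^{-1}\sG_T\sF_\tau u$ lies in $\Lp^N$, and by causality it agrees with $u$ on $[0,T]$. Applying Step~1 to it yields
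\begin{equation}\label{eq:trunc}
\norm{\sG_Tu}\le c_0\norm{\sG_T\sF_\tau u}\le c_0\norm{\sG_T\sF_{\tau'}u}+c_0\Lambda|\tau'-\tau|\,\norm{\sG_Tu} .
\end{equation}
Hence $\norm{\sG_Tu}\le2c_0\norm{\sG_T\sF_{\tau'}u}$ for all $T$, which proves the claim.

\emph{Step 3: Reach $\tau=1$.}

At $\tau=0$ the system is a cascade of stable systems. Finitely many applications of Step~2 show that $\sF_1^{-1}$ maps $\Lp^N$ into itself. The first inequality in \eqref{eq:trunc}, with $\tau=1$, is the required bound.
\end{proof}

Taking $p=2$, $H=H_2$ and $e_2=\dots=e_N=0$ recovers the small angle theorem and its cyclic version \cite[Sec.~4]{CZK}. Condition \eqref{eq:new} is unchanged by positive gains in the loop, so the infinite gain margin of that theorem is retained.

\subsection{Sharpness of the Threshold}

The following lemma turns a chain of signals ending at the negative of its starting point into an unstable loop. Its proof is in the Appendix.

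\begin{lem}\label{lem:real}
Let $x^1,\dots,x^{N+1}\in\Lp$ be nonzero and supported in $[0,1)$, with $x^{N+1}=-x^1$. Suppose that each $i\le N$ is of one of two types:
\begin{enumerate}
\item[(a)] an $H$-admissible path supported in $[0,1)$, of duration $L_i<\alpha_i$, joins $x^i$ to $x^{i+1}$;
\item[(b)] $x^{i+1}=g_ix^i$, where $g_i$ is a $1$-periodic gain bounded between positive constants.
\end{enumerate}
Then there are causal stable systems $\sP_i$, Lipschitz on every finite horizon, with $\theta_H(\sP_i)\le\alpha_i$ for type (a) and $\sP_iu=g_iu$ for type (b), whose cyclic system is well-posed and not stable. Indeed, some compactly supported $e_1$, with all other inputs zero, produces $u_1\notin\Lp$.
\end{lem}

\begin{thm}\label{thm:sharp}
Let $H$ be a gauge and let $\alpha_1,\dots,\alpha_N>0$ satisfy $\sum_i\alpha_i>\pi_H$. Then there are causal stable systems with $\theta_H(\sP_i)\le\alpha_i$ whose cyclic system is well-posed and not stable.
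\end{thm}

\begin{proof}
Choose $L$ with $\pi_H<L<\sum_i\alpha_i$. Cut the path of Proposition~\ref{prop:area}(ii) into pieces of durations $L_i<\alpha_i$, and apply Lemma~\ref{lem:real}.
\end{proof}

\subsection{An Application to Cyclic Systems with Sector Nonlinearities}

Let $p=2$ until the end of Section~\ref{sec:circle}. A causal system $\sN$ is a \emph{sector system of ratio $\kappa\ge1$} if there is $a>0$ such that every output has the form $\sN u=gu$ with $g\colon\Omega\to[a,\kappa a]$ measurable. The gain $g$ may depend on $u$. Static or time-varying nonlinearities acting channelwise in the sector $[a,\kappa a]$ are of this kind, including logarithmic quantizers. By the estimate in \cite[Sec.~6.2]{CZK},
\begin{equation}\label{eq:vartheta}
\theta(u,gu)\le\vartheta(\kappa):=\arccos\frac{2\sqrt\kappa}{1+\kappa}=\frac\pi2-2\arctan\kappa^{-1/2}.
\end{equation}

\begin{thm}\label{thm:sector}
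Let a well-posed cyclic system consist, in any order, of causal stable systems $\sP_i$ and sector systems $\sN_l$ of ratios $\kappa_l$. Put $\kappa=\prod_l\kappa_l$. The system is stable if
\begin{equation}\label{eq:sector}
\sum_i\theta(\sP_i)<4\arctan\kappa^{-1/4}.
\end{equation}
For no $\kappa\ge1$ can the right-hand side be replaced by a larger number.
\end{thm}

\begin{proof}
Let $\gamma=2\arctan\kappa^{-1/4}\in(0,\pi/2]$ and $\lambda=\sin\gamma$. Consider the gauge
\[
H(\xi,\eta)=\max\{\xi^2+\eta^2,\ 2|\xi\eta|/\lambda\},
\]
whose unit set is the disk cut by four hyperbolas. In polar coordinates,
\[
\pi_H=\int_0^\pi\min\Big\{1,\frac{\lambda}{\sin\phi}\Big\}\,d\phi=2\gamma+2\lambda\log\cot\frac\gamma2=2\gamma+\frac\lambda2\log\kappa .
\]
Since $H\ge H_2$, we have $\theta_H(\sP_i)\le\theta(\sP_i)$. Next let $g$ take values in $[a,\kappa_la]$, with $\kappa_l>1$, and put $L=\frac\lambda2\log\kappa_l$. The path $x_s=(g/(a\sqrt{\kappa_l}))^{s/L}u$ joins $u$ to a positive multiple of $gu$. It satisfies $|\dot x_s|\le|x_s|/\lambda$ pointwise, so it is $H$-admissible. Thus $\theta_H(\sN_l)\le\frac\lambda2\log\kappa_l$, which is also true when $\kappa_l=1$. Summing these bounds shows that \eqref{eq:sector} implies \eqref{eq:new}.

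For sharpness, let $v_\phi$ be the signal whose first channel equals $\cos\phi$ on $[0,\frac12)$ and $\sin\phi$ on $[\frac12,1)$, and which vanishes elsewhere. With $\psi=\gamma/2$, take the chain
\[
v_{-\psi},\quad v_\psi,\quad v_{\pi/2-\psi},\quad v_{\pi/2+\psi},\quad v_{\pi-\psi}=-v_{-\psi}.
\]
The first and third steps are circular arcs of angle $\gamma$. The second and fourth are multiplications by gains with the two values $\tan\psi$ and $\cot\psi$, whose ratio is $\sqrt\kappa$. For any $\alpha>\gamma$, Lemma~\ref{lem:real} with $H_2$ gives an unstable well-posed loop made of two systems of singular angle at most $\alpha$ and two sector systems of ratio $\sqrt\kappa$.
\end{proof}

The right-hand side of \eqref{eq:sector} equals $\pi-2\vartheta(\sqrt\kappa)$. Thus any number of sector systems together cost no more than two systems of ratio $\sqrt\kappa$, and they always leave a positive margin. The small angle theorem with \eqref{eq:vartheta} leaves $\pi-\sum_l\vartheta(\kappa_l)$, which may be negative. Since $\ell\mapsto\vartheta(e^\ell)$ is strictly concave on $[0,\infty)$, the new margin is strictly larger for any three or more systems with the same ratio $\kappa_l>1$. A sector system may also be counted among the $\sP_i$ when that gives a better bound.

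\section{Relation to the Circle Criterion}\label{sec:circle}

Consider a scalar Lur'e system $(k\sP)\,\#\,\sN$, where $\sP$ is LTI with stable proper rational transfer function $P(s)$ and $k>0$ is arbitrary. Let
\[
\alpha=\sup_{\omega>0}|\angle P(j\omega)|,
\]
with principal arguments. If $\alpha>\pi/2$, then $\theta(\sP)=\alpha$ by \cite[Sec.~5]{CZK}. Condition \eqref{eq:old} then admits sector systems of ratio $\kappa$ when $\vartheta(\kappa)<\pi-\alpha$. This is also what the circle criterion gives when it is required for all $k>0$ \cite[Sec.~6.2]{CZK}. A change of gauge goes beyond this limit.

\begin{thm}\label{thm:lure}
Suppose that $P(j\omega)\ne0$ for $0<\omega<\infty$, that $\pi/2<\alpha<\pi$, and that $|\angle P(j\omega)|=\alpha$ at exactly one frequency $\omega>0$. Define $\kappa_0$ by $\vartheta(\kappa_0)=\pi-\alpha$. Then there are a gauge $H$ and a ratio $\kappa_1>\kappa_0$ such that
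\[
\theta_H(\sP)+\theta_H(\sN)<\pi_H
\]
for every sector system $\sN$ of ratio $\kappa_1$. Consequently, for all such $\sN$ and all $k>0$, the system $(k\sP)\,\#\,\sN$ is stable whenever it is well-posed.
\end{thm}

The proof is in the Appendix. It uses the fact that the worst inputs of $\sP$ are nearly sinusoidal, whereas the worst input-output pairs of $\sN$ lie on the two edges of the sector. The hypotheses hold, for example, for $P(s)=(s+c)/(s+1)^2$ with any $c>2$.

To compare with scaled graphs, write
\[
\zeta(u,y)=\frac{\norm{y}}{\norm{u}}\,e^{j\theta(u,y)} .
\]
In the upper half-plane, the scaled graph of $k\sP$ consists of the points $\zeta(u_1,k\sP u_1)$, and the inverse scaled graph of $-\sN$ consists of the points $\zeta(-\sN u_2,u_2)$. Let $\sN$ be a time-varying gain taking the two values $a$ and $\kappa_1a$, each on a set of positive measure. The angles $\theta(u_2,\sN u_2)$ fill the interval $[0,\vartheta(\kappa_1)]$, so $\theta(\sP)+\theta(\sN)>\pi$. We can therefore choose $u_1$ and $u_2$ such that the two points have the same argument, and then choose $k$ such that they coincide. For this $k$ the scaled graphs intersect, and Theorem~\ref{thm:main} nevertheless proves stability. The loop is well-posed because it is linear and $P(\infty)\ge0$. Hard scaled graph separation fails as well, since the closure of a hard graph contains the soft graph \cite[Sec.~III]{CKS1}.

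\section{Extensions and Further Discussions}\label{sec:ext}

\subsection{Scaled Graphs and Multipliers}

The gauge condition is needed only for those pairs of trajectories that the scaled graphs do not separate.

\begin{cor}\label{cor:sg}
Let $p=2$, let $\sP$ and $\sC$ be causal and stable, and let $H$ be a gauge. Suppose there is $\epsilon>0$ such that, for all $\tau\in(0,1]$ and all $u_1,u_2\in\Lt$ with $y_1=\sP u_1\ne0$ and $y_2=\tau\sC u_2\ne0$,
\[
|\zeta(u_1,y_1)-\zeta(-y_2,u_2)|\ge\epsilon\qquad\text{or}\qquad\theta_H(u_1,y_1)+\theta_H(u_2,y_2)\le\pi_H-\epsilon .
\]
Then the well-posed $\sP\,\#\,\sC$ is stable.
\end{cor}

\begin{proof}
Only Step~1 of the proof of Theorem~\ref{thm:main} changes. Under \eqref{eq:close}, we have $\norm{u_2}/\norm{u_1}\le2\Lambda^2$, and both values of $\zeta$ are within $O(\delta)$ of $\zeta(u_1,u_2)$, uniformly in $u$ and $\tau$. So the first alternative fails for small $\delta$. The second fails by the first two inequalities in \eqref{eq:chain}.
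\end{proof}

The first alternative alone is the non-incremental scaled graph separation test of \cite{CFS,CKS1,Eijnden}.

Multipliers can be placed at every node. Let $\sM_1,\dots,\sM_N$ be linear maps from $\Lp$ to $\Lp(-\infty,\infty)$ that are bounded and bounded below, and put $\sM_{N+1}=\sM_1$. Theorem~\ref{thm:main} remains true with $\theta_H(\sP_i)$ replaced by $\sup_u\theta_H(\sM_iu,\sM_{i+1}\sP_iu)$. Indeed, Lemma~\ref{lem:basic} and Proposition~\ref{prop:area}(i) hold on the whole time axis. The chain \eqref{eq:chain} then runs from $\sM_1u_1$ to $-\sM_1u_1$, and $\delta$ changes only by a constant factor. This extends the multiplier theorem of \cite[Sec.~8.1]{CZK} to cyclic systems.

\subsection{The $\Lp$ Singular Angle}

By Lemma~\ref{lem:basic}(iii), the angle $\theta_{H_p}$ depends only on the $\Lp$-norm, so it is the natural counterpart of the singular angle on $\Lp$.

\begin{cor}\label{cor:lp}
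For $1<p<\infty$, a well-posed cyclic system of causal $\Lp$-stable systems is stable if
\[
\sum_{i=1}^N\theta_{H_p}(\sP_i)<\pi_p:=\frac{2\pi(p-1)^{1/p}}{p\sin(\pi/p)},
\]
and $\pi_p$ cannot be replaced by a larger number.
\end{cor}

\begin{proof}
We have
\[
\pi_{H_p}=\iint e^{-H_p}\,d\xi\,d\eta=2p^{1/p}q^{1/q}\,\Gamma(1+1/p)\,\Gamma(1+1/q)=\pi_p
\]
by the reflection formula. Apply Theorems~\ref{thm:main} and~\ref{thm:sharp}.
\end{proof}

The constant $\pi_p$ is the half-period of the generalized sine function \cite{Lindqvist}. For a simple angle estimate, suppose that $\norm{\sP-k\sI}\le\delta k$ with $k>0$ and $\delta<1$. The segment from $u$ to $\sP u/k$ then gives $\theta_{H_p}(\sP)\le\int_0^1\delta(1-\delta s)^{-1}ds=-\log(1-\delta)$.

\subsection{Limitations}

We have no general algorithm for computing $\theta_H(\sP)$ or the best gauge. Theorem~\ref{thm:sector} needs neither, but Theorem~\ref{thm:lure} gives no explicit value of $\kappa_1$. The destabilizing systems in Lemma~\ref{lem:real} are nonlinear and time-varying. The bound \eqref{eq:sector} is optimal as a function of $\kappa$, and it need not be optimal for a particular arrangement of subsystems. All stability statements concern finite gain and are not incremental.

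\section{An Example}\label{sec:ex}

Consider a loop containing $M$ sector systems in $[1/2,3/2]$. Each has ratio $3$, and $\vartheta(3)=30^\circ$. The table shows the total singular angle available to the other systems, rounded down to whole degrees.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$M$ & 2 & 3 & 4 & 6 & 10\\
\midrule
Small angle theorem \cite{CZK} & $120^\circ$ & $90^\circ$ & $60^\circ$ & none & none\\
Theorem~\ref{thm:sector} & $120^\circ$ & $94^\circ$ & $73^\circ$ & $43^\circ$ & $14^\circ$\\
\bottomrule
\end{tabular}
\end{center}

For a concrete case, let six arbitrary measurable gains $g_i(t)\in[1/2,3/2]$ alternate with six filters
\[
P_i(s)=k_i\,\frac{s+\frac54c_i}{s+c_i},\qquad k_i,c_i>0 .
\]
The loop is linear with positive feedthrough, so it is well-posed. Since $\norm{\sP_i-\frac98k_i\sI}=k_i/8$, we have $\theta(\sP_i)\le\arcsin(1/9)<6.4^\circ$. The six angles sum to less than $39^\circ$. By Theorem~\ref{thm:sector}, the loop is stable for all $k_i$, $c_i$ and $g_i$.

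No test that describes the gains only by the conic bound $\norm{\sG_T(g_iu-u)}\le\frac12\norm{\sG_Tu}$, or by the corresponding scaled graph disk, can give this conclusion. The LTI system $Q(s)=1+\frac12\frac{1-s}{1+s}$ satisfies the same bound and has phase $-30^\circ$ at $\omega=\sqrt3$. If every $g_i$ is replaced by $Q$, the loop phase passes through $-180^\circ$, and suitable $k_i$ put a closed-loop pole on the imaginary axis.

\section{Conclusion}\label{sec:con}

The constant $\pi$ in the small angle theorem is an area, and the disk can be replaced by the unit set of any gauge. Each gauge gives a stability condition with an optimal threshold. Gauges other than the disk use the pointwise action of sector nonlinearities. This yields the sharp margin $4\arctan\kappa^{-1/4}$ for cyclic systems and a strict improvement of the circle criterion for the plants of Theorem~\ref{thm:lure}. Computing gauge angles from state-space models remains open.

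\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:area}(ii)]
Write $L=E\pi_H$ with $E>1$. Since $H(\xi,\cdot)$ is even and convex, the projection of $\{H\le1\}$ to the $\xi$-axis is $[-m,m]$, where $H(m,0)=1$. For $|\xi|\le m$, let $f_1(\xi)<f_E(\xi)$ be the largest values of $\eta$ with $H(\xi,\eta)\le1$ and $H(\xi,\eta)\le E$, respectively. Then
\[
2\int_{-m}^mf_1\,d\xi=\pi_H,\qquad2\int_{-m}^mf_E\,d\xi\le L .
\]
Let $2\nu(\xi)$ be the right derivative of $H(\xi,\cdot)$ at $f_E(\xi)$. Convexity gives
\[
\frac{E-1}{f_E-f_1}\le2\nu\le H(\xi,f_E+1)-E,\qquad2\nu\eta\le H(\xi,\eta)-E+2\nu f_E\quad\forall\eta\in\R .
\]
Thus $\nu$ is a Borel function bounded between positive constants, and
\[
L_0:=\int_{-m}^m\frac{d\xi}{\nu}\le\frac{2}{E-1}\int_{-m}^m(f_E-f_1)\,d\xi\le\pi_H<L .
\]

On $[0,L_0]$ let $\varphi$ be the inverse of $\xi\mapsto\int_{-m}^\xi d\xi'/\nu(\xi')$, so that $\varphi'=\nu(\varphi)$ almost everywhere. Put $\varphi=m$ on $[L_0,L]$, and extend it by $\varphi(t+L)=-\varphi(t)$. The result is Lipschitz. Let $\ell$ be the $L$-periodic function equal to $2\varphi'f_E(\varphi)-1$ on $[0,L)$. For almost every $t$ and all $\eta$,
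\begin{equation}\label{eq:wave}
2\eta\varphi'(t)\le H(\varphi(t),\eta)+\ell(t).
\end{equation}
On $[0,L_0]$ this follows from the tangent inequality above. On $[L_0,L]$ it follows from $H(m,\eta)\ge1$. Elsewhere it follows by symmetry. Moreover, $\int_0^L\ell\,dt=2\int_{-m}^mf_E\,d\xi-L\le0$.

Let $x_s(t)=\varphi(Lt+s)$ for $t\in[0,1)$ in the first channel, and let $x_s$ vanish elsewhere. Integrating \eqref{eq:wave} over one period gives \eqref{eq:adm}. Each $x_s$ is nonzero, and $x_L=-x_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $S_k$ denote the delay by $k$. Choose a pulse $h^1\in\Lp$ supported in $[0,1)$. Put $h^{i+1}=h^i$ for type (a) and $h^{i+1}=g_ih^i$ for type (b). By scaling $h^1$, we may assume that all $\norm{h^i}\ge R$, where $R\ge2$ is as large as we wish. Define the reference signals
\[
r^i=h^i+\sum_{k\ge1}S_kx^i\notin\Lp .
\]
For type (b), set $\sP_iu=g_iu$. For type (a), let $x_s$ be the given path and set
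\[
\sP_iu=u+\sum_{k\ge1}S_k\big(x_{\chi_kL_i}-x_0\big),\qquad\chi_k=\max\{0,\ 1-\norm{\sG_k(u-r^i)}\}.
\]
This system is causal, Lipschitz on finite horizons, and maps $0$ to $0$. In both cases $\sP_ir^i=r^{i+1}$.

\emph{Gain and angle for type (a).} Let $D=\max_s\norm{x_s-x_0}$ and $u\in\Lp$. The numbers $\chi_k$ are nonincreasing and eventually zero. If $\chi_1=0$, then $\sP_iu=u$. Otherwise let $k$ be the last index with $\chi_k>0$. Let $\tilde u$ equal $r^i$ on $[0,k)$ and $u$ afterwards. Then
\[
\norm{u-\tilde u}<1,\qquad\norm{\tilde u}^p\ge R^p+(k-1)\norm{x^i}^p,\qquad\norm{\sP_iu-u}^p\le kD^p .
\]
Since $\norm{u}\ge\norm{\tilde u}/2$, the gain of $\sP_i$ is finite. Now consider the path
\[
s\mapsto\tilde u+\sum_{l=1}^{k-1}S_l(x_{\chi_ls}-x_0),\qquad0\le s\le L_i .
\]
On each interval $[l,l+1)$ with $1\le l<k$ it is a slowed copy of $x_s$, and elsewhere it is constant. Summing \eqref{eq:adm} over these intervals and using $H\ge0$ shows that it is admissible. Its endpoint $\tilde y$ satisfies $\norm{\tilde y}\ge R$ and $\norm{\sP_iu-\tilde y}\le1+D$. For large $R$, Lemma~\ref{lem:basic} gives
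\[
\theta_H(u,\sP_iu)\le L_i+c_H(2+D)/R\le\alpha_i .
\]

\emph{The loop.} On each interval $[k,k+1)$, every $\sP_i$ is multiplication by a positive gain plus a term determined by the input on $[0,k)$. The loop equations on that interval reduce to $(1+\tau g)u_1=d$. Here $g>0$ is the product of the gains, and $d$ is determined by the earlier intervals and the current value of $e$. By induction on $k$, there is a unique causal solution for every $\tau\in[0,1]$. For $\tau=1$, the input $e_1=h^1+h^{N+1}$, with all other inputs zero, has the solution $u_i=r^i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lure}]
Put $\beta=\pi-\alpha\in(0,\pi/2)$. For $0<b\le1/2$, consider the gauge $H^b=\xi^2+\eta^2+2b|\xi\eta|$. Since $H^b\ge H_2$, we have $\theta_{H^b}\le\theta$. Moreover,
\begin{equation}\label{eq:pib}
\pi_{H^b}=\int_0^\pi\frac{d\psi}{1+b|\sin2\psi|}\ge\pi-2b .
\end{equation}

\emph{Step 1: An estimate along great circles.} Let $u,y$ be unit signals with $\phi=\theta(u,y)\in(0,\pi)$. Define
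\[
u^\perp=\frac{y-u\cos\phi}{\sin\phi},\quad x_s=u\cos s+u^\perp\sin s,\quad\rho(s)=\int|x_s\dot x_s|\le1,\quad J=\int_0^\phi\rho(s)\,ds .
\]
With $c=1+b\rho(s)-b^2$, every $w\in\Lt$ satisfies
\[
2\ip{w}{c\dot x_s}-\norm{w}^2-2b\int|x_sw|\le\big\lVert c|\dot x_s|-b|x_s|\big\rVert^2=(c-b\rho)^2+b^2(1-\rho^2)\le1=\norm{x_s}^2 .
\]
So the arc traversed at speed $c$ is $H^b$-admissible. Since $1/c\le1-b\rho+\frac73b^2$, we obtain
\begin{equation}\label{eq:arc}
\theta_{H^b}(u,y)\le\phi-bJ+8b^2 .
\end{equation}

\emph{Step 2: For unit signals $u_k$ and $y_k=\sP u_k/\norm{\sP u_k}$, if $\phi_k\to\alpha$, then $J_k\to2\alpha/\pi$.}

Extend all signals by zero to negative times. Let $z_k(\omega)=P(j\omega)/\norm{\sP u_k}$ and
\[
W(z)=2\operatorname{Re}z+|\cos\alpha|(1+|z|^2)=|\cos\alpha|(1-|z|)^2+2|z|(\cos\angle z-\cos\alpha).
\]
On the sector $|\angle z|\le\alpha$, the function $W$ is nonnegative, vanishes only at $e^{\pm j\alpha}$, and grows quadratically. By Plancherel's theorem,
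\begin{equation}\label{eq:W}
\frac1{2\pi}\int_\R W(z_k)|\hat u_k|^2\,d\omega=2(\cos\phi_k-\cos\alpha)\to0 .
\end{equation}

By conjugate symmetry, there is exactly one real $\omega_0\ne0$ with $\angle P(j\omega_0)=-\alpha$. The limits of $\angle P(j\omega)$ at $0$ and $\pm\infty$ are multiples of $\pi/2$, so they lie in $[-\pi/2,\pi/2]$. Hence, for each neighbourhood $V$ of $\omega_0$, there is $\delta>0$ such that $-\alpha+\delta\le\angle z_k(\omega)\le\alpha$ for all nonzero $\omega\notin V$. On this smaller sector, for each $\epsilon>0$ there is $C$ with $|z-e^{j\alpha}|^2\le\epsilon+CW(z)$.

The complex signal $Z_k=u_k+ju_k^\perp$ satisfies
\[
\norm{Z_k}^2=2,\qquad\hat Z_k=\frac{j(z_k-e^{j\phi_k})}{\sin\phi_k}\,\hat u_k .
\]
By \eqref{eq:W} and the last inequality, $\int_{\R\setminus V}|\hat Z_k|^2\,d\omega\to0$ for every $V$. It follows that, for every real $T$,
\begin{equation}\label{eq:shift}
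\norm{Z_k(\cdot+T)-e^{j\omega_0T}Z_k}_{L^2(\R)}\to0 .
\end{equation}
Since $e^{-js}Z_k=x_s+j\dot x_s$, we have
\[
\rho_k(s)=\frac12\int_\R\big|\operatorname{Im}(e^{-2js}Z_k^2)\big|\,dt,\qquad\int_0^\pi\rho_k(s)\,ds=2 .
\]
Translation invariance of the time integral and \eqref{eq:shift}, with $T=s/\omega_0$, give $\rho_k(s)-\rho_k(0)\to0$ for every $s$. By bounded convergence, $\rho_k(0)\to2/\pi$, and then $J_k\to2\alpha/\pi$.

\emph{Step 3: For unit signals $u_k$ and $y_k=g_ku_k$ with $g_k\in[a_k,\kappa_0a_k]$, if $\phi_k\to\beta$, then $\liminf J_k\ge\sin\beta$.}

Let $\mathbb E$ denote expectation with respect to the probability measure $u_k^2\,dt$. Then $\mathbb Eg_k^2=1$ and $\mathbb Eg_k=\cos\phi_k$. Put $d_k=a_k\sqrt{\kappa_0}$, which is at most $\sqrt{\kappa_0}$. Using $\cos\beta=2\sqrt{\kappa_0}/(1+\kappa_0)$, we find
\[
0\le\mathbb E\,(g_k-a_k)(\kappa_0a_k-g_k)=2d_k\Big(\frac{\cos\phi_k}{\cos\beta}-1\Big)-(1-d_k)^2 .
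\]
Thus $d_k\to1$, and the distance from $g_k$ to the set $\{\kappa_0^{-1/2},\kappa_0^{1/2}\}$ tends to zero in probability. At both of these points, $|g^2-1|=(g^2+1)\sin\beta$. The $g_k$ are uniformly bounded and $\partial_sx_s^2=2x_s\dot x_s$, so
\[
J_k\ge\frac12\int|y_k^2-u_k^2|=\frac12\,\mathbb E|g_k^2-1|\to\sin\beta .
\]

\emph{Step 4: Add the estimates.} Since $0<\beta<\pi/2$, the number $\Delta=\sin\beta-2\beta/\pi$ is positive. By Step~2, there is $\delta>0$ such that every input-output pair of $\sP$ with $\phi\ge\alpha-\delta$ has $J\ge2\alpha/\pi-\Delta/4$. Apply \eqref{eq:arc} to these pairs, and $\theta_{H^b}\le\phi<\alpha-\delta$ to the others. For all small $b$,
\[
\theta_{H^b}(\sP)\le\alpha-b(2\alpha/\pi-\Delta/4)+8b^2 .
\]
In the same way, Step~3 and \eqref{eq:vartheta} give, for all small $b$, uniformly over $u$ and over gains $g$ of ratio $\kappa_0$,
\[
\theta_{H^b}(u,gu)\le\beta-b(\sin\beta-\Delta/4)+8b^2 .
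\]
The two right-hand sides sum to $\pi-2b-b\Delta/2+16b^2$. By \eqref{eq:pib}, we can fix $b$ such that this sum is less than $\pi_{H^b}$.

Finally, a gain $g\in[a,\kappa_1a]$ is the product of $\min\{g,\kappa_0a\}$, which has ratio $\kappa_0$, and a gain of ratio $\kappa_1/\kappa_0$. The second factor adds at most $\vartheta(\kappa_1/\kappa_0)$ to the gauge angle. The strict inequality therefore persists for $\kappa_1>\kappa_0$ close enough to $\kappa_0$. Stability follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} J.~C. \'Alvarez Paiva. Dual spheres have the same girth. \emph{Amer. J. Math.}, 128, 2006.

\bibitem{CFS} T.~Chaffey, F.~Forni, and R.~Sepulchre. Graphical nonlinear system analysis. \emph{IEEE Trans. Autom. Control}, 68(10):6067--6081, 2023.

\bibitem{Cyclic} C.~Chen, W.~Chen, D.~Zhao, J.~Chen, and L.~Qiu. A cyclic small phase theorem. arXiv:2312.00956, 2023.

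\bibitem{CKS1} C.~Chen, S.~Z. Khong, and R.~Sepulchre. Soft and hard scaled relative graphs for nonlinear feedback stability. arXiv:2504.14407, 2025.

\bibitem{CKS2} C.~Chen, S.~Z. Khong, and R.~Sepulchre. Scaled relative graph separation for unbounded nonlinear systems. arXiv:2611.29657, 2026.

\bibitem{CZK} C.~Chen, D.~Zhao, and S.~Z. Khong. The singular angle of nonlinear systems. arXiv:2109.01629, 2021.

\bibitem{Eijnden} S.~van den Eijnden, C.~Chen, K.~Scheres, T.~Chaffey, and A.~Lanzon. On phase in scaled graphs. arXiv:2504.21448, 2025.

\bibitem{Faifman} D.~Faifman. An extension of Sch\"affer's dual girth conjecture to Grassmannians. \emph{J. Differential Geom.}, 92, 2012.

\bibitem{FS} M.~Fetzer and C.~W. Scherer. Full-block multipliers for repeated, slope-restricted scalar nonlinearities. \emph{Int. J. Robust Nonlinear Control}, 27, 2017.

\bibitem{Fonda} A.~Fonda. Positively homogeneous Hamiltonian systems in the plane. \emph{J. Differential Equations}, 200, 2004.

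\bibitem{JSA} N.~Junnarkar, P.~Seiler, and M.~Arcak. Polynomial constraints for robustness analysis of nonlinear systems. arXiv:2604.01198, 2026.

\bibitem{Lindqvist} P.~Lindqvist. Some remarkable sine and cosine functions. \emph{Ricerche Mat.}, 44, 1995.

\bibitem{MR} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Autom. Control}, 42(6):819--830, 1997.

\bibitem{MP} A.~P. Molchanov and Ye.~S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Syst. Control Lett.}, 13, 1989.

\bibitem{NRS} M.~A.~C. Nieuwenhuis, J.~C. Robinson, and S.~Steinerberger. Minimal periods for ordinary differential equations in strictly convex Banach spaces and explicit bounds for some $L^p$-spaces. arXiv:1210.6582, 2012.

\bibitem{PDB} A.~V. Proskurnikov, A.~Davydov, and F.~Bullo. The Yakubovich S-lemma revisited: Stability and contractivity in non-Euclidean norms. arXiv:2207.14579, 2022.

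\bibitem{RHY} E.~K. Ryu, R.~Hannah, and W.~Yin. Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry. \emph{Math. Program.}, 194, 2022.

\bibitem{Schaffer} J.~J. Sch\"affer. \emph{Geometry of Spheres in Normed Spaces}. Marcel Dekker, New York, 1976.

\bibitem{Cactus} X.~Yang, W.~Chen, and L.~Qiu. The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks. arXiv:2608.12591, 2026.

\bibitem{Zames} G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part II. \emph{IEEE Trans. Autom. Control}, 11(3):465--476, 1966.

\end{thebibliography}
\end{document}
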